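# A Second-Moment Proof of the Error Bound for Differentially Private Gaussian Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen, Wang, Sun and Shen explain the poor accuracy of large private models through an error bound for linear discriminant analysis (LDA) in a Gaussian model. We give a short proof based on one variance estimate. It needs no exponential inequality, no uniform control of the sample variances, and no relation between the dimension $p$ and the sample size $n$. The bound as printed needs a correction for very weak signals. We prove that it always holds, as an equality, up to an additive $O_P(n^{-1/2})$. This term can be removed if and only if the signal strength $\Gamma$ satisfies $n\Gamma/\sqrt p\to\infty$. The proof therefore gives the printed bound in every case where it is true.

## 1. Introduction

Noise added for differential privacy (DP) can harm a large model more than a small one. Shen et al. [1] study this effect for an LDA classifier trained on perturbed Gaussian data. Their main result [1, Theorem 6] states that, for balanced classes with $\log p=o(n)$ and $n=o(p)$, the classification error satisfies

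$$
W\le 1-\Phi\left(\frac{(1+o_P(1))\,\Gamma}{2\left[4p/n+(1+o_P(1))\,\Gamma\right]^{1/2}}\right). \tag{1}
$$

Here $\Phi$ is the standard normal distribution function, and $\Gamma$ is the squared Mahalanobis distance between the perturbed classes.

Their argument follows Fan and Fan [2]. Bernstein's inequality and a union bound first show that all $p$ sample variances are accurate simultaneously. The numerator and denominator of the classifier's margin are then expanded and estimated term by term. Along the way, two sums of order $p/n$ must cancel. In [1] each is known only up to a factor $1+o_P(1)$, which leaves a remainder that need not be small compared with $\Gamma$. This raises a question:

> *Can the error be computed directly, with no uniform estimate and no cancellation?*

It can. After rescaling, the margin equals $U'RV/(2\sqrt{V'RV})$, where $U$ and $V$ are independent copies of one Gaussian vector and $R$ is an independent diagonal matrix. Both forms are weighted sums of independent variables, so second moments suffice.

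### 1.1 Our Contributions

- **A short proof.** One elementary lemma treats the numerator and the denominator together. Appendices A.1 and A.2 contain the whole proof for a deterministic noise level, which is the case handled by the argument in [1]. The conclusion is two-sided and uses neither growth condition.
- **Data-dependent noise.** The model in [1] defines the noise level as a maximum over the sample. The same lemma, applied conditionally, covers this case too.
- **The exact range of (1).** The hypotheses of [1] alone do not imply (1). We show that it fails whenever our signal condition fails, so the correction cannot be avoided.

### 1.2 Related Works

**High Dimension Low Sample Size Data:** Bickel and Levina [3] analyzed the diagonal LDA rule in high dimension. The closest predecessor of (1) is [2, Theorem 1]. It also allows correlated features and unbalanced classes, which we do not consider. For known identity covariance, the condition $n\Gamma/\sqrt p\to\infty$ already appears as a sufficient condition in [2, Theorem 4].

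**Moment Methods:** With known covariance, the expression $\Gamma/(2\sqrt{\Gamma+4p/n})$ goes back to Raudys; see the review [4] and also [5, Theorem 2.1]. The independence of the sum of the class means, their difference and the sample variances is classical normal theory. Moments of inverse sample variances are used in [6] to correct the bias of diagonal rules, and second-moment arguments are used in [7] for distance-based rules. These ingredients are not ours. Our simplification is to keep the inverse sample variances inside the sums as independent weights, so that only their individual second moments matter.

### 1.3 Outline of The Paper

Section 2 fixes the model. Section 3 states the results and gives an example, and Section 4 concludes. The proofs are in the appendix.

## 2. Basic Definitions

We write $|\cdot|$ for the Euclidean norm and $'$ for transposition. All parameters may depend on $n$.

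**Definition 1** (Private GM [1]). Let $\mu_1,\mu_2\in\mathbb R^p$, let $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$ be positive definite, and let $\tau=\ln(1/\delta)/\epsilon$. For $k=1,2$ and $i\le n/2$, take independent $x_k^i\sim\mathcal N(\mu_k,\Sigma)$ and $\eta_k^i\sim\mathcal N(0,I)$. The training data are

$$
\hat x_k^i=x_k^i+s\,\eta_k^i,\qquad s=2\tau C_p .
$$

In [1], $C_p$ is defined as a sample maximum and then treated as a constant. We cover both readings.

- **(a)** $C_p\ge0$ is any deterministic number.
- **(b)** $C_p=\max_{k,i}\|x_k^i\|_1$, and $\tau$ is bounded away from zero. This includes both regimes of [1], namely a fixed privacy budget and $\tau\to\infty$.

Put $\alpha=\mu_1-\mu_2$, $\Lambda=\Sigma+s^2I$, and

$$
\Gamma=\sum_{j=1}^p\frac{\alpha_j^2}{\sigma_j^2+s^2},\qquad D=\Gamma+\frac{4p}{n},\qquad \Psi_0=\frac{\Gamma}{2\sqrt D}.
$$

**Definition 2** (LDA classifier). Let $\hat\mu_k$ be the mean of the training data in class $k$, and let $S_{kj}^2$ be the unbiased sample variance of their $j$-th feature. Set

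$$
\hat\mu=\frac{\hat\mu_1+\hat\mu_2}{2},\qquad \hat\alpha=\hat\mu_1-\hat\mu_2,\qquad \hat\Sigma=\operatorname{diag}\left(\frac{S_{1j}^2+S_{2j}^2}{2}\right)_{j\le p}.
$$

A point $x$ is assigned to class 1 when $(x-\hat\mu)'\hat\Sigma^{-1}\hat\alpha>0$.

**Definition 3** (Classification Error). Let $W=1-\Phi(\Psi)$ and $W^*=1-\Phi(\Psi^*)$, where

$$
\Psi=\frac{(\mu_1-\hat\mu)'\hat\Sigma^{-1}\hat\alpha}{\sqrt{\hat\alpha'\hat\Sigma^{-1}\hat\alpha}},\qquad
\Psi^*=\frac{(\mu_1-\hat\mu)'\hat\Sigma^{-1}\hat\alpha}{\sqrt{\hat\alpha'\hat\Sigma^{-1}\Lambda\hat\Sigma^{-1}\hat\alpha}} .
$$

The formula for $W$ is the one used in [1]. The quantity $W^*$ is the exact probability, given the training data and $s$, of misclassifying a new perturbed point from class 1.

We say that (1) *holds* if, for some choice of its $o_P(1)$ terms, it is true with probability tending to one.

## 3. Theoretical Results

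We first compute the error and deduce (1). We then show that no valid case of (1) has been left out.

### 3.1 Impact of High Dimension Under DP

**Theorem 4.** *In either case of Definition 1, let $n,p\to\infty$. Then*

$$
\Psi=\frac{(1+o_P(1))\,\Gamma}{2\left[4p/n+\Gamma\right]^{1/2}}+O_P(n^{-1/2}). \tag{2}
$$

*Hence (1) holds with equality up to an additive $O_P(n^{-1/2})$. If*

$$
n\Gamma/\sqrt p\to\infty\quad\text{in probability}, \tag{3}
$$

*then (1) holds with equality and with no additive term. The same statements are true for $\Psi^*$ and $W^*$.*

**Remark 1.** The conditions $n=o(p)$ and $\log p=o(n)$ imply $n,p\to\infty$. Thus Theorem 4 applies throughout the range of [1, Theorem 6].

**Remark 2.** The conclusion drawn from (1) in [1] is that $W\to1/2$. This needs a lower bound on $W$ as well, which (2) supplies. Since $\Psi_0\le\frac14\Gamma\sqrt{n/p}$, we get $W\to1/2$ in probability whenever $n=o(p)$ and $\Gamma=O_P(1)$, whether or not (3) holds. In case (b), $\Gamma=O_P(1)$ is automatic, as observed in [1] and verified in Appendix A.3.

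### 3.2 Necessity of the Signal Condition

**Theorem 5.** *In either case of Definition 1, let $n,p\to\infty$ and suppose that (3) fails. Then $\limsup P(W>1/2)>0$, and (1) does not hold. The same is true for $W^*$.*

The reason is that the estimated midpoint $\hat\mu$ moves the decision boundary by a random amount of order $n^{-1/2}$. Without (3), this can put $\mu_1$ itself on the wrong side.

**Example 1.** Fix $\tau>0$, let $n=o(p)$, and take $\Sigma=I$ and $\mu_1=-\mu_2=(p,0,\dots,0)$. Each $\|x_k^i\|_1$ has mean in $[p,2p]$ and variance at most $p$. In case (b), Chebyshev's inequality gives $p/2\le C_p\le5p/2$ with probability at least $1-4n/p$. In case (a), take $C_p=p$.

In both cases $\Gamma=4p^2/(1+s^2)$ is of order one. So (1) holds exactly when $p=o(n^2)$. For $p=n^3$, every hypothesis of [1, Theorem 6] is satisfied, but (1) is false.

**Remark 3.** For an unperturbed test point, $\Lambda$ is replaced by $\Sigma\preceq\Lambda$ in $\Psi^*$. This multiplies $\Psi^*$ by a factor of at least one. The sign is unchanged, and under (3) it is positive with probability tending to one. Hence (1) holds for this error too if and only if (3) holds.

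## 4. Conclusions

The error of private LDA is governed by two randomly weighted sums, and one variance estimate controls both. This gives the bound of [1] as an equality wherever it is valid, and gives the necessary correction elsewhere. The conclusion of [1], that the private classifier degrades to random guessing in high dimension, is confirmed without the assumption $\log p=o(n)$.

## A. Appendix

Throughout, $h=4/n$ and $m=n-2>4$. We use the standard moments

$$
E\,\frac{m}{\chi_m^2}=\frac{m}{m-2},\qquad E\left(\frac{m}{\chi_m^2}\right)^2=\frac{m^2}{(m-2)(m-4)}. \tag{4}
$$

Both tend to 1.

### A.1 Lemma 6

**Lemma 6.** *Let $U\sim\mathcal N(u,hI_p)$, $V\sim\mathcal N(v,hI_p)$ and $R=\operatorname{diag}(R_1,\dots,R_p)$ be independent, with $E(R_j-1)^2\le\rho^2$ for each $j$. Put $d=|v|^2+ph$ and $b=2(1+\rho)\sqrt{h(|u|^2+d)}$. Then*

$$
\begin{aligned}
E\,|U'RV-u'v|&\le\rho\,|u||v|+b,\\
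E\,|V'RV-d|&\le\rho\, d+b,\\
E\,|V'R^2V-V'RV|&\le\rho(1+\rho)\,d .
\end{aligned}
$$

*Proof.* Take $Y_j=U_jV_j$ for the first estimate and $Y_j=V_j^2$ for the second. The means are $u_jv_j$ and $v_j^2+h$. The variances are $h(u_j^2+v_j^2)+h^2$ and $4hv_j^2+2h^2$. Write

$$
\sum_jR_jY_j-\sum_jEY_j=\sum_j(R_j-1)\,EY_j+\sum_jR_j\,(Y_j-EY_j).
$$

The first sum on the right has expected absolute value at most $\rho\sum_j|EY_j|$. The second has centered, uncorrelated terms, so its second moment is at most $(1+\rho)^2\sum_j\operatorname{Var}Y_j\le b^2$. This proves the first two estimates. The third follows from the Cauchy–Schwarz bound $E|R_j(R_j-1)|\le(1+\rho)\rho$. ∎

### A.2 Proof of Theorem 4 for Constant $C_p$

The training data in class $k$ are i.i.d. $\mathcal N(\mu_k,\Lambda)$. Define

$$
U=2\Lambda^{-1/2}(\mu_1-\hat\mu),\qquad V=\Lambda^{-1/2}\hat\alpha,\qquad R=\Lambda\hat\Sigma^{-1}.
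$$

Then

$$
\Psi=\frac{U'RV}{2\sqrt{V'RV}},\qquad \Psi^*=\frac{U'RV}{2\sqrt{V'R^2V}}. \tag{5}
$$

Because the classes are balanced, $\hat\mu_1+\hat\mu_2$ and $\hat\mu_1-\hat\mu_2$ are uncorrelated. So $U$ and $V$ are independent, each with law $\mathcal N(\Lambda^{-1/2}\alpha,hI)$. Gaussian sample variances are independent of the sample means, so $R$ is independent of $(U,V)$. Each $R_j$ has the law of $m/\chi_m^2$.

By (4), Lemma 6 applies with $\rho\to0$. Here $u'v=|u||v|=\Gamma$, $d=D$ and $b=O(\sqrt{D/n})$. Also $\sqrt{D/n}\le D/(2\sqrt p)$, because $nD\ge4p$. Markov's inequality now gives

$$
\begin{gathered}
U'RV=(1+o_P(1))\,\Gamma+O_P\big(\sqrt{D/n}\big),\\
V'RV=(1+o_P(1))\,D,\qquad V'R^2V=(1+o_P(1))\,D .
\end{gathered}\tag{6}
$$

Substituting into (5) proves (2) for $\Psi$ and $\Psi^*$. The additive statement about the errors follows because $\Phi$ is Lipschitz.

Finally, put $t=n\Gamma/\sqrt p$. Then $\sqrt n\,\Psi_0=t/\big(2\sqrt{4+t/\sqrt p}\big)$, so

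$$
\frac{t}{2\sqrt{4+t}}\le\sqrt n\,\Psi_0\le\frac t4. \tag{7}
$$

Under (3), the term $O_P(n^{-1/2})$ in (2) is therefore $o_P(\Psi_0)$. This gives (1) with equality. ∎

### A.3 Proof of Theorem 4 for Data-Dependent $C_p$

We condition on the clean sample $X=(x_k^i)$ and check that Lemma 6 again gives (6). We use twice the elementary fact that, for standard normal $Z$, the variable $|Z+c|$ is stochastically smallest at $c=0$.

*The added noise dominates.* Let $\kappa=\operatorname{tr}\Sigma/s^2$. The coordinate sums of the $n$ clean points are independent normal variables of variance $\operatorname{tr}\Sigma$, and $C_p$ bounds their absolute values. Hence, for every $K$,

$$
P\big(C_p\le K\sqrt{\operatorname{tr}\Sigma}\big)\le P(|Z|\le K)^n\to0 .
$$

Since $\tau$ is bounded away from zero, $\kappa=o_P(1)$. Note that $I\preceq\Lambda/s^2\preceq(1+\kappa)I$. In particular, $a=\alpha/s$ satisfies $\Gamma\le|a|^2\le(1+\kappa)\Gamma$.

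Now rescale by $s$:

$$
U=2(\mu_1-\hat\mu)/s,\qquad V=\hat\alpha/s,\qquad R=s^2\hat\Sigma^{-1}.
$$

Formula (5) remains exact for $\Psi$, and holds for $\Psi^*$ up to a factor $1+O(\kappa)$.

Given $X$, the points $\hat x_k^i/s$ are independent Gaussians with identity covariance. The sum of the class means, their difference and the within-class residuals depend on mutually orthogonal projections of these data. Thus $U,V,R$ are conditionally independent, with $U\sim\mathcal N(u,hI)$ and $V\sim\mathcal N(v,hI)$, where

$$
u=a-\frac{e_1+e_2}{s},\qquad v=a+\frac{e_1-e_2}{s},\qquad e_k=\frac2n\sum_i x_k^i-\mu_k .
$$

*The means.* Since $E|e_1\pm e_2|^2=h\operatorname{tr}\Sigma$, both $|u-a|$ and $|v-a|$ are $O_P(\sqrt{\kappa/n})=o_P(n^{-1/2})$. So each of $u'v$, $|u||v|$, $|u|^2$ and $|v|^2$ equals

$$
|a|^2+o_P\big(|a|/\sqrt n+1/n\big)=(1+o_P(1))\,\Gamma+o_P\big(\sqrt{D/n}\big).
$$

*The weights.* Let $s^2\lambda_j$ be the pooled sample variance of the $j$-th clean feature. Its mean is $\sigma_j^2$, so $\sum_j\lambda_j=O_P(\kappa)$. Given $X$, the variable $m/R_j$ is noncentral chi-square with $m$ degrees of freedom and mean $m(1+\lambda_j)$. It stochastically dominates $\chi^2_m$, so (4) bounds $E(R_j^2\mid X)$. Jensen's inequality gives $E(R_j\mid X)\ge1/(1+\lambda_j)\ge1-\lambda_j$. Therefore

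$$
E\big((R_j-1)^2\mid X\big)\le\rho^2:=\frac{m^2}{(m-2)(m-4)}-1+2\sum_l\lambda_l=o_P(1).
$$

Lemma 6 thus applies conditionally, with $d=(1+o_P(1))D$ and $b=O_P(\sqrt{D/n})$. The conditional Markov inequality gives (6), and the proof ends as in A.2. ∎

For Remark 2, note that $sv$ is the difference of the clean class means. Hence $|v|\le\|v\|_1\le2C_p/s=1/\tau$, and $\Gamma\le|a|^2\le(1/\tau+o_P(1))^2$.

### A.4 Proof of Theorem 5

Use the notation of A.2 in case (a) and of A.3 in case (b). Let $\mathcal G$ be the $\sigma$-field generated by $V$ and $R$, together with $X$ in case (b). The variable

$$
Z=\frac{(U-u)'RV}{\sqrt h\,|RV|}
$$

is standard normal and independent of $\mathcal G$. By (5),

$$
\sqrt n\,\Psi=M+\theta Z,\qquad M=\frac{\sqrt n\,u'RV}{2\sqrt{V'RV}},\qquad\theta=\sqrt{\frac{V'R^2V}{V'RV}},
$$

where $M$ and $\theta$ are $\mathcal G$-measurable. By (6), $\theta\to1$ in probability. By (2), $M=(1+o_P(1))\sqrt n\,\Psi_0+O_P(1)$.

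Suppose (3) fails. By (7), there are $K,c>0$ such that $P(\sqrt n\,\Psi_0\le K)\ge2c$ along a subsequence. For a large constant $L>0$, the event $\{M\le L,\ \theta\ge1/2\}\in\mathcal G$ then has probability at least $c$ for all large $n$ in this subsequence. If also $Z<-2L$, then $\Psi<0$. By independence,

$$
P(W>1/2)=P(\Psi<0)\ge c\,\Phi(-2L)>0 .
$$

The right side of (1) is at most $1/2$ with probability tending to one, whatever its $o_P(1)$ terms are. So (1) does not hold. Since $\Psi^*$ has the same sign as $\Psi$, the same is true for $W^*$. ∎
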